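\documentclass[10pt,preprint]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\A}{\mathcal{A}(\Omega)}
\newcommand{\Pn}{\mathcal{P}_n}
\newcommand{\eps}{\epsilon}

\title{The Optimal Size of ReLU Networks for Analytic Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\begin{abstract}
A basic fact of neural network approximation theory is that an analytic function of $d$ variables can be approximated to within $\eps$ by a ReLU network with $O(\log^{d+1}(1/\eps))$ nonzero weights. We determine the best possible exponent in this statement. For every $d\ge2$, the number of weights that is necessary and sufficient for uniform approximation is of order $\log^{(d+1)/2}(1/\eps)$, the square root of the metric entropy of the class. If the weights have $B$ bits, with $B$ at least a constant multiple of $\log(1/\eps)$, the optimal order is the larger of this quantity and $\log^{d+1}(1/\eps)/B$. For $d=1$, we show that $O(\log(1/\eps)\log\log(1/\eps))$ weights suffice, which is optimal up to the iterated logarithm. The constructions build on the gating mechanism by which recurrent ReLU networks realize time-varying linear systems exactly.
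\end{abstract}

\maketitle

\section{Introduction}

Deep ReLU networks are piecewise linear, and yet they approximate analytic functions faster than any power of their size. The standard explanation is that they emulate polynomials. To reach accuracy $\eps$ in $d$ variables one needs about $\log^d(1/\eps)$ monomials, and each multiplication takes about $\log(1/\eps)$ weights. A network with $M$ weights thus achieves the error $\exp(-cM^{1/(d+1)})$, which is worse than the error $\exp(-cM^{1/d})$ of a polynomial with $M$ terms. This raises the question of what the optimal rate of ReLU networks is, and in particular whether they really are inferior to polynomials.

Our first main result answers this question for all $d\ge2$. The optimal worst-case uniform error is
\[
 \exp\big(-\Theta(M^{2/(d+1)})\big).
\]
The known exponent can therefore be doubled, and no more, and ReLU networks outperform polynomials. We also find the optimal size when the precision of the weights is limited. As the precision ranges from order $\log(1/\eps)$ to order $\log^{(d+1)/2}(1/\eps)$ bits, the product of optimal size and precision remains proportional to the metric entropy of the class, which is of order $\log^{d+1}(1/\eps)$ \cite{KT}.

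Our second main result concerns $d=1$, which requires a different construction. Here we improve the error $\exp(-c\sqrt M)$ to $\exp(-cM/\log M)$, while the lower bound is $\exp(-CM)$. This identifies the exponent in one variable as well. We do not know whether the factor $\log M$ can be removed.

Both results grow out of the work of Hutter, G\"ul, and B\"olcskei \cite{HGB} on recurrent networks and linear dynamical systems. They realize time-varying linear systems exactly by letting a binary clock open and close ReLU gates, and they reach the metric entropy of a class of systems by placing all information about the system in one quantized linear layer of an otherwise fixed network. What matters to us is that such a gate passes a real number without error, at a cost independent of the number of bits that the number carries. We replace the clock by binary digits computed from the input. In several variables, the gates then act on long numbers into which many coefficients of the function are packed. In one variable, they realize a time-varying linear system whose state is a local expansion of the function.

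Polylogarithmic size bounds go back to \cite{LS,Yar17}. For analytic functions, exponential rates were obtained in \cite{EW}, and the univariate size bound $O(\log^2(1/\eps))$ appears in various forms in \cite{DDFHP,EPGB}. The best bound known to us for general $d$ is $O(\log^{d+1}(1/\eps))$, due to Opschoor, Schwab, and Zech \cite{OSZ}. Their result also controls first derivatives, which ours does not. For classes of finite smoothness, it is known that the optimal size is the square root of the metric entropy \cite{Yar18,YZ,LSYZ,Siegel}. The underlying method divides the domain into small cells, stores local data in the digits of the weights, and recovers the data for the relevant cell by bit extraction \cite{BMM}. For analytic functions, subdivision is too wasteful: $k^d$ cells multiply the number of local polynomials by $k^d$ and divide their degree only by about $\log k$. We instead compute with the packed weights and extract digits only from the result. Recent work treats related cost measures, namely total bit count \cite{MX} and the running time of a fixed recurrent network \cite{AHB}.

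Several of our tools are classical. We use the splitting of exponents of Paterson and Stockmeyer \cite{PS}, Kronecker substitution, fast matrix multiplication \cite{CW}, and the median device of \cite{LSYZ}. The lower bound follows the counting method of \cite{Warren,GJ}. Gating by bits also occurs in \cite{SS,LS}, and linear recursions driven by the digits of the input are used for refinable functions in \cite{refinable}. The univariate construction is related to shift-and-add algorithms \cite{Muller}, to the bit-burst method \cite{CC}, and to the decay of ranks in quantized tensor trains \cite{Lindsey}.

\paragraph{Outline of the paper}
The rest of this section fixes the network model and the function class. Section~\ref{sec:arith} builds exact arithmetic routines, and Section~\ref{sec:lower} derives the lower bounds. The multivariate result is proved in Section~\ref{sec:multi} and the univariate result in Section~\ref{sec:uni}. Two standard facts are verified in the appendices.

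\paragraph{Notation}
Logarithms are to base $2$, and $\rho(u)=\max\{u,0\}$. For a multi-index $\alpha$ we write $|\alpha|=\sum_k\alpha_k$ and $x^\alpha=\prod_kx_k^{\alpha_k}$. The unit vectors of $\Z^d$ are $e_1,\dots,e_d$. With $T_j$ the Chebyshev polynomial of degree $j$, we set $T^*_\alpha(x)=\prod_kT_{\alpha_k}(2x_k-1)$. The relation $f\asymp g$ means that $f=O(g)$ and $g=O(f)$. Implied constants depend only on $d$ and on the set $\Omega$ introduced below. Throughout, $\eps>0$ is sufficiently small.

\subsection{ReLU Networks}

We use strictly layered networks, without skip connections.

\begin{definition}[ReLU network]
A ReLU network is a map
\[
 \Phi=W_L\circ\rho\circ W_{L-1}\circ\dots\circ\rho\circ W_1:\R^d\to\R,
\]
where the $W_\ell$ are affine and $\rho$ acts on each coordinate. Its weights are the nonzero entries of the matrices and bias vectors of the $W_\ell$, and its size is the number of weights. A number has $B$ bits if it lies in $2^{-B}\Z\cap[-2^B,2^B]$.
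\end{definition}

Our constructions are easier to describe in the following form.

\begin{definition}[Program]
A step replaces a finite list of real registers by a new list, each entry of which is either an affine function of the old list or $\rho$ applied to such a function. A program is a finite sequence of steps. Its length is the number of steps, and its cost is the total number of nonzero coefficients in its affine functions. A program is narrow if it has $O(1)$ registers at every step.
\end{definition}

Merely keeping a register costs one unit per step, and we account for this in all estimates. A narrow program of length $\ell$ has cost $O(\ell)$. The following lemma is proved in Appendix~\ref{app:programs}.

\begin{lemma}\label{lem:convert}
A program of cost $S$ with one output is realized by a ReLU network of size at most $4S+2$. Up to sign, each weight of the network is $1$ or a coefficient of the program.
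\end{lemma}

\subsection{Analytic Functions}

Fix a bounded open set $\Omega\subset\C^d$ containing $[0,1]^d$. Let $\A$ be the class of holomorphic functions on $\Omega$ that are bounded by $1$ in modulus and are real on $[0,1]^d$.

\begin{definition}[Optimal size]
$M(\eps)$ is the least $M$ such that for every $f\in\A$ there is a ReLU network $\Phi$ of size at most $M$ with
\[
 \sup_{x\in[0,1]^d}|f(x)-\Phi(x)|\le\eps.
\]
$M_B(\eps)$ is defined in the same way with networks whose weights have $B$ bits.
\end{definition}

Let $\Pn$ be the set of polynomials $p(x)=\sum_\alpha p_\alpha x^\alpha$ with $\alpha\in\{0,\dots,n-1\}^d$ and $0\le p_\alpha\le1$. Truncating Chebyshev series, as detailed in Appendix~\ref{app:cheb}, reduces the upper bounds to this set.

\begin{lemma}\label{lem:reduce}
There is a power of four $n\asymp\log(1/\eps)$ with $2^{-n/2}\le\eps/4$ such that every $f\in\A$ is within $\eps/2$, uniformly on $[0,1]^d$, of $2^{n/2}(p_+-p_-)$ for some $p_+,p_-\in\Pn$.
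\end{lemma}

It is thus enough to approximate every $p\in\Pn$ to within $2^{-n}$. From now on $n$ is a sufficiently large power of four, and $K:=\sqrt n$.

\section{Exact Realization of Arithmetic}\label{sec:arith}

The gate used for frequency shifts in \cite{HGB} is the identity
\begin{equation}\label{eq:gate}
 bu=\rho(u+2Cb-C)-Cb,\qquad b\in\{0,1\},\quad |u|\le C.
\end{equation}
We combine it with digit extraction.

\begin{lemma}[Division and multiplication]\label{lem:arith}
Let $\kappa,C\ge1$ be powers of two and let $0\le j<\ell$ be integers.
\begin{enumerate}
\item[(i)] A narrow program of length $O(\ell-j)$ computes $\lfloor y/2^j\rfloor$ and $y-2^j\lfloor y/2^j\rfloor$ for every $y\in[0,2^\ell)$ with fractional part at most $1-1/\kappa$.
\item[(ii)] A narrow program of length $O(\ell)$ computes $au$ for every integer $a$ with $|a|<2^\ell$ and every real $u$ with $|u|\le C$.
\end{enumerate}
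All coefficients are integers with $O(\ell+\log\kappa+\log C)$ bits.
\end{lemma}

\begin{proof}
For (i), let $i$ run from $\ell-1$ down to $j$ and form
\[
 b=\rho\big(\kappa(y-2^i)+1\big)-\rho\big(\kappa(y-2^i)\big).
\]
If $y\ge2^i$, then $b=1$. Otherwise $y\le2^i-1/\kappa$ and $b=0$. Replace $y$ by $y-2^ib$, which preserves its fractional part, and add $2^{i-j}b$ to an accumulator.

For (ii), extract the binary digits $b$ of $a+2^\ell$ in this way, with $\kappa=1$. Start an accumulator at $-2^\ell u$ and add $2^ibu$ for the digit in position $i$, using \eqref{eq:gate}.
\end{proof}

Two features of this lemma will be essential. The length in (i) depends only on the number of leading digits removed, and the length in (ii) does not depend on $C$.

We will also need all digits of an integer at once. Extracting them one by one and keeping them would have quadratic cost, so we proceed by halving.

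\begin{lemma}[Digit expansion]\label{lem:digits}
A program of length $O(n)$ and cost $O(n\log n)$, with integer coefficients of $O(n)$ bits, computes the $n$ octal digits of every integer $a\in[0,8^n)$.
\end{lemma}

\begin{proof}
At the start of round $i=0,\dots,\log n-1$ there are $2^i$ integers of $3n/2^i$ binary digits each. Split all of them in half in parallel by Lemma~\ref{lem:arith}(i). The round has length $O(n/2^i)$ and cost $O(n)$.
\end{proof}

Multiplying $K$ real numbers by the same integer $a<8^n$ through Lemma~\ref{lem:arith}(ii) has cost of order $nK=n^{3/2}$. This can be reduced by reading the digits of $a$ as a matrix. We use the theorem of Coppersmith and Winograd \cite{CW} that the bilinear rank of $t\times t$ matrix multiplication over $\mathbb Q$ is $O(t^{2.38})$.

\begin{lemma}[Many products with a common factor]\label{lem:batch}
There is a positive integer $Q=Q(n)\le n^{O(1)}$ with the following property. For every power of two $C\ge1$, a program of length $O(\log n)$ and cost $O(n^{1.2}\log n)$ maps the octal digits of an integer $a\in[0,8^n)$ and numbers $u_1,\dots,u_K\in[-C,C]$ to $Qau_1,\dots,Qau_K$. Its coefficients are integers with $O(n+\log C)$ bits.
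\end{lemma}

\begin{proof}
Arrange the $n=K^2$ digits in a matrix $X$ such that $a=\sum_{0\le i,j<K}8^{iK+j}X_{ij}$, and put $Y_{jl}=8^ju_l$. Then
\begin{equation}\label{eq:matrix}
 au_l=\sum_{i=0}^{K-1}8^{iK}(XY)_{il}.
\end{equation}
Forming $Y$ and evaluating the sums in \eqref{eq:matrix} each take one step of cost $O(n)$. It remains to compute $Q\,XY$.

By \cite{CW}, there is a constant $t\ge2$ such that $t\times t$ matrix multiplication has a rational bilinear algorithm with $r$ products, where $t^2\le r\le t^{2.4}$. Clearing denominators gives integer matrices $U,V,Z$ and a positive integer $q$ such that
\[
 q\operatorname{vec}(X'Y')=Z\big((U\operatorname{vec}X')*(V\operatorname{vec}Y')\big)
\]
for all $t\times t$ matrices $X',Y'$, where $*$ is the entrywise product in $\R^r$. Choose $k$ with $K\le t^k<tK$ and pad $X,Y$ with zeros. With entries suitably ordered, the same identity holds for $t^k\times t^k$ matrices, with the Kronecker powers $U^{\otimes k},V^{\otimes k},Z^{\otimes k}$ and with $Q:=q^k$. Note that $k=O(\log n)$ and $r^k=O(n^{1.2})$.

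Each Kronecker power is applied one factor at a time, in $k$ steps of cost $O(r^k)$. The entries of $U^{\otimes k}\operatorname{vec}X$ are integers of modulus at most $n^{O(1)}$. By Lemma~\ref{lem:arith}(ii), the $r^k$ entrywise products are therefore computed by parallel narrow programs of length $O(\log n)$. Their second factors are bounded by $2^{O(n)}C$, which gives the bound on the coefficients.
\end{proof}

Finally, the median of a fixed odd number of registers can be computed at cost $O(1)$, by sorting with $\max\{u,v\}=v+\rho(u-v)$ and $\min\{u,v\}=u-\rho(u-v)$. If a majority of the registers lie in an interval, so does their median. This will take care of the inputs on which digit extraction fails.

\section{Metric Entropy Limits on Network Size}\label{sec:lower}

We need the lower bound on the metric entropy of $\A$ \cite{KT} in a form where the separation occurs on a small set of points.

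\begin{lemma}\label{lem:packing}
There are an integer $k\asymp\log(1/\eps)$, a set $G\subset[0,1]^d$ of $k^d$ points, and $2^{k^{d+1}}$ functions in $\A$, any two of which differ by more than $4\eps$ at some point of $G$.
\end{lemma}

\begin{proof}
Since $\Omega$ is bounded, there is $A\ge1$ with $|T^*_\alpha|\le A^{|\alpha|}$ on $\Omega$. Put $\sigma=2^{-k}k^{-d}A^{-dk}$. The functions
\[
 \sigma\sum_{\alpha\in\{0,\dots,k-1\}^d}c_\alpha T^*_\alpha,\qquad c_\alpha\in\{0,\dots,2^k-1\},
\]
belong to $\A$. Let $G$ be the $d$-fold product of the set of zeros of $T_k(2x-1)$. The $T^*_\alpha$ above are orthogonal on $G$ and have mean square at least $2^{-d}$ there. Two distinct functions hence differ by at least $2^{-d/2}\sigma=2^{-O(k)}$ at some point of $G$. This exceeds $4\eps$ for $k=\lfloor c\log(1/\eps)\rfloor$ with $c>0$ small enough.
\end{proof}

To count networks with real weights we use Warren's theorem \cite{Warren} in the form given in \cite{GJ}: if $S\ge M$, then $S$ real polynomials of degree at most $\delta$ in $M$ variables take at most $(8e\delta S/M)^M$ sign vectors in $\{-1,0,1\}^S$.

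\begin{theorem}[Lower bounds]\label{thm:lower}
Let $d\ge1$. There is $c>0$ such that
\[
 M(\eps)\ge c\log^{(d+1)/2}(1/\eps),
\]
and $M_B(\eps)\ge c\log^{d+1}(1/\eps)/B$ for all $B\ge\log(1/\eps)$.
\end{theorem}

\begin{proof}
Let $k$ and $G$ be as in Lemma~\ref{lem:packing}, and suppose that each function in that lemma is approximated to within $\eps$ by a network of size at most $M$. A hidden neuron with neither an incoming weight nor a bias can be deleted. If this empties a layer, the network is constant and can be replaced by a single bias. We may thus assume that there are at most $M$ hidden neurons and at most $M+1$ affine layers. The number of architectures, that is, of choices of the layer widths and of the positions of the weights, is then $2^{O(M\log(M+1))}$.

Fix an architecture and regard its weights as a variable $\theta\in\R^M$. Given $x\in G$ and one of the at most $2^M$ ways to declare each hidden neuron active or inactive, every preactivation and the output are polynomials in $\theta$ of degree at most $M+1$. Collect the preactivation polynomials, together with the output polynomials minus $i\eps$ for all integers $i$ with $|i|\le3/\eps$. There are at most $k^d2^M(M+7/\eps)$ of them.

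By induction over the layers, their signs determine which neurons are actually active at each $x\in G$. For networks bounded by $2$ on $G$, the signs hence determine the vector $(\lfloor\Phi(x)/\eps\rfloor)_{x\in G}$. The approximating networks are bounded by $2$ on $G$, and any two of them differ by more than $2\eps$ at some point of $G$, so their vectors are distinct. Warren's theorem, summed over all architectures, gives
\[
 k^{d+1}=O\big(M(M+k)\big).
\]
If $M\ge k$, this yields $k^{(d+1)/2}=O(M)$. If $M<k$, it yields $k^d=O(M)$, which implies the same conclusion.

For the second claim we may assume $M\le k^{d+1}$, so that $\log(M+1)=O(B)$. There are then only $2^{O(MB)}$ networks of the above form with $B$-bit weights, and so $k^{d+1}=O(MB)$.
\end{proof}

\section{Optimal Approximation Through Packed Weights}\label{sec:multi}

We now match these bounds for $d\ge2$. The idea is to write $p\in\Pn$ as a sum of $s$ monomials, each multiplied by a polynomial with $n^d/s$ terms, and to evaluate these $s$ polynomials together. Each weight holds one coefficient of each polynomial, in separate blocks of digits. Any rounding error in the leading block would destroy the other blocks. We therefore round the monomials to integers beforehand, and every operation on packed numbers is exact.

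\begin{lemma}[Packed evaluation of polynomials]\label{lem:packed}
Let $d\ge2$ and let $s$ be a power of two with $1\le s\le n^{(d-1)/2}$. Every $p\in\Pn$ is approximated to within $2^{-n}$ on $[0,1]^d$ by a program of cost $O(n^d/s)$ whose coefficients have $O(sn)$ bits. Only one step of the program depends on $p$.
\end{lemma}

\begin{proof}
Put $N=n^d/s$ and $m=2n$. The assumption on $s$ gives
\begin{equation}\label{eq:budget}
 N\ge n^{(d+1)/2}\ge\max\{n^{3/2},sn\}.
\end{equation}
We first treat inputs $\xi=2^{-m}a$ specified by an integer vector $a\in\{0,\dots,2^m\}^d$.

\emph{Splitting the exponents.} Every $\alpha\in\{0,\dots,n-1\}^d$ is the sum of a unique subset of the $d\log n$ basic vectors
\[
 e_1,2e_1,4e_1,\dots,\tfrac n2e_1,\ e_2,2e_2,4e_2,\dots,\tfrac n2e_d.
\]
Write $N/n=JJ'$ with powers of two $J\le J'\le2J$. Cut the list into five consecutive groups, whose sets of subset sums $E_0,\dots,E_4$ have cardinalities $s,K,J,K,J'$. Then $\alpha$ has a unique decomposition
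\[
 \alpha=\beta+\gamma_1+\gamma_2+\gamma_3+\gamma_4,\qquad\beta\in E_0,\quad\gamma_i\in E_i.
\]
We abbreviate $\gamma=\gamma_1+\dots+\gamma_4$. The set $E_0$ is a product of integer intervals starting at $0$. Let $\beta^1,\dots,\beta^s$ be its elements in lexicographic order.

\emph{Rounded monomials.} For integers $u,v\in[0,2^m]$ put $u\odot v=\lfloor uv/2^m\rfloor$. By Lemma~\ref{lem:arith}, this operation is performed by a narrow program of length $O(n)$. A rounded monomial with exponent $\alpha\ne0$ is any $\odot$-product, with any bracketing, in which $a_k$ occurs $\alpha_k$ times for each $k$. For $\alpha=0$ it is $2^m$, the neutral element of $\odot$. Every rounded monomial $\mu$ with exponent $\alpha$ is an integer in $[0,2^m]$ and satisfies
\begin{equation}\label{eq:monomial}
 0\le\xi^\alpha-2^{-m}\mu\le|\alpha|\,2^{-m}.
\end{equation}
Indeed, for numbers in $[0,1]$ the error of a rounded product is at most $2^{-m}$ plus the errors of its factors. We write $\mu_\alpha$ for the particular rounded monomials computed below.

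\emph{Packing.} With $Q$ from Lemma~\ref{lem:batch}, define the integers
\[
 c_\alpha=\lfloor2^mp_\alpha/Q^2\rfloor,\qquad
 w_\gamma=\sum_{i=1}^s2^{6m(s-i)}c_{\beta^i+\gamma},
\]
which depend on $p$ and not on the input. Set
\[
 S_i=Q^2\sum_\gamma c_{\beta^i+\gamma}\,\mu_{\gamma_1}\mu_{\gamma_2}\mu_{\gamma_3}\mu_{\gamma_4}.
\]
Each $S_i$ is an integer with $0\le S_i\le N2^{5m}<2^{6m}$. Consequently $S_1,\dots,S_s$ are the digits, in base $2^{6m}$, of
\begin{equation}\label{eq:packed}
 S:=Q^2\sum_\gamma w_\gamma\,\mu_{\gamma_1}\mu_{\gamma_2}\mu_{\gamma_3}\mu_{\gamma_4}
 =\sum_{i=1}^s2^{6m(s-i)}S_i.
\end{equation}
The output of the program will be
\[
 \widetilde p(a)=2^{-6m}\sum_{i=1}^sS_i\,\mu_{\beta^i}.
\]
The contribution of $\alpha$ to $\widetilde p(a)$ is the product of six numbers in $[0,1]$, namely $2^{-m}Q^2c_\alpha$ and five rounded monomials scaled by $2^{-m}$. By \eqref{eq:monomial}, it differs from $p_\alpha\xi^\alpha$ by at most $(Q^2+|\alpha|)2^{-m}$. Hence
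\begin{equation}\label{eq:griderror}
 |\widetilde p(a)-p(\xi)|\le n^d(Q^2+dn)2^{-m}.
\end{equation}

We compute $\widetilde p(a)$ exactly in five phases, keeping $a_1,\dots,a_d$ throughout.

\emph{Phase 1: monomials.} Compute the rounded monomials of the basic vectors by repeated squaring, at cost $O(n\log^2n)$. Next, for $i=1,\dots,4$, build the list $(\mu_{\gamma_i})_{\gamma_i\in E_i}$ by doubling. Starting from the list $(2^m)$, each round appends the $\odot$-products of all entries with the monomial of the next basic vector in the group. Run the four doublings in parallel, timed so that they finish together. There are $O(\log n)$ rounds, each of length $O(n)$, and the $j$th round from the end uses $O(2^{-j}(K+J')+\log n)$ narrow programs and kept registers. The cost of the phase is $O(nK+nJ'+n\log^2n)$.

\emph{Phase 2: digits.} Apply Lemma~\ref{lem:digits} in parallel to all $\mu_{\gamma_2}$ and $\mu_{\gamma_4}$, which are smaller than $8^n$. Keep the $2K$ numbers $\mu_{\gamma_1},\mu_{\gamma_3}$ during these $O(n)$ steps. The cost is $O(J'n\log n+nK)$.

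\emph{Phase 3: the packed weights.} For all $\gamma_2$ in parallel, apply Lemma~\ref{lem:batch} to obtain the $K$ numbers $Q\mu_{\gamma_1}\mu_{\gamma_2}$, $\gamma_1\in E_1$. Then form
\begin{equation}\label{eq:readout}
 v_{\gamma_3,\gamma_4}=\sum_{\gamma_1,\gamma_2}w_\gamma\cdot Q\mu_{\gamma_1}\mu_{\gamma_2},
 \qquad\gamma_3\in E_3,\quad\gamma_4\in E_4.
\end{equation}
This is one linear step with the $N$ coefficients $w_\gamma$, and it is the only step that depends on $p$. For all $\gamma_4$ in parallel, apply Lemma~\ref{lem:batch} to $\mu_{\gamma_4}$ and the $K$ numbers $v_{\gamma_3,\gamma_4}$, $\gamma_3\in E_3$. Summing over $\gamma_4$ gives
\[
 v_{\gamma_3}=\sum_{\gamma_4}Q\mu_{\gamma_4}v_{\gamma_3,\gamma_4}.
\]
The phase has length $O(\log n)$. Its cost is $O(N+J'n^{1.2}\log n)$, including the cost of keeping the $\mu_{\gamma_3}$ and the $nJ'$ digits of the $\mu_{\gamma_4}$.

\emph{Phase 4: the last factor.} Compute the $K$ products $\mu_{\gamma_3}v_{\gamma_3}$ in parallel by Lemma~\ref{lem:arith}(ii), with $\mu_{\gamma_3}$ as the integer factor. Their sum is the number $S$ in \eqref{eq:packed}. The cost is $O(nK)$.

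\emph{Phase 5: unpacking.} For $i=1,\dots,s$, remove the leading block $S_i$ from what remains of $S$, multiply it by $\mu_{\beta^i}$, and add the product to an accumulator. By Lemma~\ref{lem:arith}, this takes $O(n)$ steps for each $i$. The monomials $\mu_{\beta^i}$ are generated along the way in $d$ registers. If the current exponent is $\beta$, the $k$th register holds a rounded monomial with exponent $(\beta_1,\dots,\beta_k,0,\dots,0)$. The lexicographic successor of $\beta$ increments one coordinate $k$ and resets the later ones. Accordingly, we $\odot$-multiply the $k$th register by $a_k$ and copy it into the later registers. A final scaling of the accumulator gives $\widetilde p(a)$. This phase is narrow and has cost $O(sn)$.

\emph{Cost and precision.} Since $K=\sqrt n$ and $J'\le\sqrt{2N/n}$, the total cost is
\[
 O\big(N+n^{3/2}+\sqrt N\,n^{0.7}\log n+sn\big).
\]
This is $O(N)$ by \eqref{eq:budget}, which in particular gives $\sqrt N\ge n^{0.75}$. All numbers to which Lemmas~\ref{lem:arith} and~\ref{lem:batch} are applied are bounded by $2^{O(sn)}$, uniformly in $a$ and $p$. All coefficients therefore have $O(sn)$ bits.

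\emph{Real inputs.} Let $x\in[0,1]^d$ and let $\kappa$ be the least power of two exceeding $2d$. For each $r=0,\dots,2d$, run the program of Lemma~\ref{lem:arith}(i), with $j=0$ and $\ell=m+1$, on the numbers $2^mx_k+r/\kappa$, $k=1,\dots,d$. Feed the results to a copy of the program above, and output the median of the $2d+1$ copies.

For each $k$, at most one $r$ makes the fractional part of $2^mx_k+r/\kappa$ exceed $1-1/\kappa$. At least $d+1$ copies thus receive an integer vector $a\in\{0,\dots,2^m\}^d$ with $|2^{-m}a_k-x_k|\le2^{-m}$ for all $k$. For these copies, $|p(\xi)-p(x)|\le dn^{d+1}2^{-m}$. By \eqref{eq:griderror}, their outputs, and hence the median, are within $n^d(Q^2+2dn)2^{-2n}\le2^{-n}$ of $p(x)$.
\end{proof}

\begin{remark}
Fast matrix multiplication is needed only for $d=2$. If Lemma~\ref{lem:arith}(ii) is used in place of Lemmas~\ref{lem:digits} and~\ref{lem:batch}, the cost becomes $O(N+n\sqrt N+sn)$. This is still $O(N)$ whenever $N\ge n^2$.
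\end{remark}

Our first main result follows.

\begin{theorem}[Optimal size in several variables]\label{thm:main}
Let $d\ge2$. Then
\[
 M(\eps)\asymp\log^{(d+1)/2}(1/\eps).
\]
Moreover, there is a constant $C_0$ such that, uniformly over all integers $B\ge C_0\log(1/\eps)$,
\[
 M_B(\eps)\asymp\max\left\{\frac{\log^{d+1}(1/\eps)}{B},\ \log^{(d+1)/2}(1/\eps)\right\}.
\]
\end{theorem}

\begin{proof}
The lower bounds follow from Theorem~\ref{thm:lower} and $M_B(\eps)\ge M(\eps)$. For the upper bounds, take $n$ and $p_\pm$ from Lemma~\ref{lem:reduce}. Run the programs of Lemma~\ref{lem:packed} for $p_+$ and $p_-$ in parallel, and multiply the difference of their outputs by $2^{n/2}$. The error is at most $\eps/2+2\cdot2^{-n/2}\le\eps$. By Lemma~\ref{lem:convert}, we obtain a network of size $O(n^d/s)$ whose weights have $C_1sn$ bits, for a constant $C_1$.

For $M(\eps)$, take $s=n^{(d-1)/2}$. For $M_B(\eps)$, choose $C_0$ so that $B\ge C_1n$, and let $s$ be the largest power of two not exceeding $\min\{B/(C_1n),n^{(d-1)/2}\}$.
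\end{proof}

These networks depend on $f$ only through the integers $w_\gamma$ in \eqref{eq:readout} for $p_+$ and $p_-$, which together occupy $2N\cdot6ms=24n^{d+1}$ bits. For every admissible $s$, they thus also encode $\A$ with a number of bits proportional to its metric entropy.

\section{Univariate Approximation Through Time-Varying Linear Systems}\label{sec:uni}

For $d=1$, the lower bound is of order $n$, the cost of a single multiplication in Lemma~\ref{lem:arith}. Splitting the exponents as in \cite{PS} requires about $\sqrt n$ multiplications and gives only $O(n^{3/2})$. We therefore avoid computing monomials altogether.

Instead, we move the argument towards $1$ by dividing it by fixed constants, and rescale the polynomial to compensate. Rescaling acts diagonally on the coefficients, so each digit of the argument costs one gate \eqref{eq:gate} per coefficient. After $j$ digits the argument is within $2^{-j}$ of $1$, where a polynomial of degree $O(n/j)$ is accurate enough. The result is a time-varying linear system whose state dimension decays like $n/j$.

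\begin{lemma}[Evaluation by a time-varying linear system]\label{lem:ltv}
Let $d=1$. Every $p\in\Pn$ is approximated to within $2^{-n}$ on $[0,1]$ by a program of cost $O(n\log n)$.
\end{lemma}

\begin{proof}
Put $m=4n$, $c_j=2^{2^{-j}}$ for $j\ge0$, and $q_0(z)=p(2z-2)$, so that $p(x)=q_0(1+x/2)$. We run three copies of one program, on the inputs
\[
 z_0=2^{r2^{-m}/3}(1+x/2),\qquad r=0,1,2,
\]
and output their median. In each copy, $t:=\log z_0\in[0,1)$ and $|z_0-(1+x/2)|\le2^{-m}$. Here and below we use $2^u-1\le u$ for $u\in[0,1]$. In at least two copies the fractional part of $2^mt$ is at most $2/3$, and it suffices to consider such a copy.

\emph{The switching signal.} Let $b_1,\dots,b_m$ be the first $m$ binary digits of $t$, and set $z_j=c_j^{-b_j}z_{j-1}$. Then
\begin{equation}\label{eq:zj}
 1\le z_j<c_j\le1+2^{-j}.
\end{equation}
If $b_j=1$, then $z_{j-1}\ge c_j$. If $b_j=0$, the assumption on $t$ gives $\log z_{j-1}\le2^{-j}-2^{-m}/3$, and hence $z_{j-1}\le c_j-2^{-m-3}$. With $\kappa=2^{m+3}$ we therefore have
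\[
 b_j=\rho\big(\kappa(z_{j-1}-c_j)+1\big)-\rho\big(\kappa(z_{j-1}-c_j)\big).
\]
Since $z_j=z_{j-1}+(c_j^{-1}-1)b_jz_{j-1}$, the gate \eqref{eq:gate} yields $b_j$ and $z_j$ from $z_{j-1}$ in $O(1)$ narrow steps.

\emph{The state.} Set $D_0=m$ and $D_j=m/2^{\lfloor\log j\rfloor}\le2m/j$ for $1\le j\le m$. Define
\[
 \widehat q_j(z)=q_{j-1}(c_j^{b_j}z),\qquad
 q_j=\begin{cases}
 \widehat q_j\bmod(z-1)^{D_j}&\text{if }j\in\{1,2,4,\dots,m\},\\
 \widehat q_j&\text{otherwise.}
 \end{cases}
\]
Then $\deg q_j<D_j$ and $\widehat q_j(z_j)=q_{j-1}(z_{j-1})$. The state at time $j$ is the vector $(h_i[j])_{0\le i<D_j}$ defined by $q_j(z)=\sum_ih_i[j]z^i$. The initial state does not depend on $x$ and is supplied by constants. As $D_m=1$, the polynomial $q_m$ is constant, and we output its value $h_0[m]$.

\emph{The error.} For $q(z)=\sum_kg_k(z-1)^k$ put $\|q\|_R=\sum_k|g_k|R^k$. Reduction modulo a power of $z-1$ does not increase this norm. For $c\ge1$, the identity $cz-1=c(z-1)+(c-1)$ gives
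\[
 \|q(c\,\cdot)\|_R\le\|q\|_{cR+c-1}.
\]
The radii $R_j=2c_j-1\ge1$ are decreasing and satisfy $c_jR_j+c_j-1=R_{j-1}$. By induction,
\[
 \|\widehat q_j\|_{R_j}\le\|q_0\|_3\le\sum_{i<n}6^i\le6^n.
\]
When $j$ is a power of two, $jD_j=m$, and \eqref{eq:zj} gives
\[
 |q_j(z_j)-\widehat q_j(z_j)|\le2^{-jD_j}\|\widehat q_j\|_1\le2^{-m}6^n.
\]
Furthermore, $|q_0'|\le\|q_0\|_3\le6^n$ on $[1,2]$, so that $|q_0(z_0)-p(x)|\le2^{-m}6^n$. Altogether,
\[
 |h_0[m]-p(x)|\le(\log m+2)(3/8)^n\le2^{-n}.
\]

\emph{The cost.} The $i$th coefficient of $\widehat q_j$ is
\[
 h_i[j-1]+(c_j^i-1)\,b_jh_i[j-1].
\]
For fixed $n$, the states are bounded uniformly over $\Pn$ and over the finitely many digit strings, so \eqref{eq:gate} applies with a fixed $C$. The update thus takes $O(1)$ steps and has cost $O(D_{j-1})$, including the cost of keeping the state while $b_j$ is computed. Summing over $j$ gives $O(n\log n)$.

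It remains to implement the reductions. To reduce a polynomial of degree less than $D$, we pass to the basis $(z-1)^k$, discard coefficients, and pass back. As observed in \cite{ASU}, the identity $\sum_ih_iz^i=\sum_kg_k(z-1)^k$ is equivalent to either of
\[
 k!\,g_k=\sum_{i\ge k}\frac{i!\,h_i}{(i-k)!},\qquad
 i!\,h_i=\sum_{k\ge i}\frac{(-1)^{k-i}\,k!\,g_k}{(k-i)!}.
\]
Each change of basis is therefore a fixed Toeplitz matrix between two fixed diagonal matrices. Embed the Toeplitz matrix in a circulant matrix of twice the size and diagonalize it by the fast Fourier transform, storing complex numbers in pairs of registers. This takes $O(\log(2D))$ linear steps of cost $O(D)$ each. The reductions together cost
\[
 O\Big(\sum_{l=0}^{\log m}2^{-l}m\log m\Big)=O(n\log n).\qedhere
\]
\end{proof}

\begin{theorem}[Nearly optimal size in one variable]\label{thm:uni}
Let $d=1$. There are constants $c,C>0$ such that
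\[
 c\log(1/\eps)\le M(\eps)\le C\log(1/\eps)\log\log(1/\eps).
\]
\end{theorem}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. The upper bound follows as in the proof of Theorem~\ref{thm:main}, with Lemma~\ref{lem:ltv} in place of Lemma~\ref{lem:packed}.
\end{proof}

\section{Conclusion}

In every dimension, the exponent of $\log(1/\eps)$ in the optimal size of ReLU networks for analytic functions is $(d+1)/2$. For $d\ge2$ the size is determined up to constant factors. For $d=1$ a gap of $\log\log(1/\eps)$ remains, and we do not know which side of Theorem~\ref{thm:uni} is sharp. Our networks have large weights and rely on exact arithmetic, so the results concern representation and make no claim about numerical stability or training. It would be interesting to find the optimal size for weights with $o(\log(1/\eps))$ bits, for networks of bounded width, and for approximation in Sobolev norms.

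\appendix
\renewcommand{\thesection}{\Alph{section}}

\section{From Programs to Networks}\label{app:programs}

\begin{proof}[Proof of Lemma~\ref{lem:convert}]
Each step becomes one hidden layer. A register of the form $\rho(u)$, with $u$ affine in the previous registers, is one neuron. A register of the form $u$ is represented by the two neurons $\rho(u)$ and $\rho(-u)$, and the next layer reads it as their difference. Each coefficient of the program then connects at most two neurons to at most two neurons, and so produces at most four weights. A final affine layer with at most two weights $\pm1$ reads the output register.
\end{proof}

\section{Truncation of Chebyshev Series}\label{app:cheb}

\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
For some $\varrho>1$, the set $\Omega$ contains the product of $d$ closed Bernstein ellipses with foci $0,1$ and parameter $\varrho$. Substituting $2x_k-1=(w_k+w_k^{-1})/2$ and applying Cauchy's estimates gives the expansion $f=\sum_\alpha f_\alpha T^*_\alpha$ on $[0,1]^d$, with real coefficients satisfying $|f_\alpha|\le2^d\varrho^{-|\alpha|}$. Retaining the terms with $\alpha\in\{0,\dots,D-1\}^d$ causes an error $O(\varrho^{-D})$, which is at most $\eps/2$ for some $D=O(\log(1/\eps))$ independent of $f$.

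The moduli of the monomial coefficients of $T_j(2x-1)$ sum to $T_j(3)\le6^j$. The monomial coefficients of the truncated series are hence bounded by $H=(2D)^d6^{dD}$. Let $n$ be the least power of four with $n\ge D$ and $2^{n/2}\ge\max\{H,4/\eps\}$. Then $n\asymp\log(1/\eps)$. Dividing the truncated series by $2^{n/2}$ and separating positive from negative coefficients gives $p_+,p_-\in\Pn$.
\end{proof}

\end{document}
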